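# ROUNDS OF FEEDBACK FOR REDUCING HALLUCINATIONS IN POWERFUL EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a powerful exponential family satisfying covariance and tail bounds, likelihood can be approximately maximized subject to a hallucination rate $\alpha$ with polynomially many invalidity queries. The known algorithm waits for feedback polynomially many times. We determine how much of this interaction is needed by learners that output a member of the family. Fix the accuracy, let $\alpha\le1/100$, and let $P\ge\mathrm{polylog}(1/\alpha)$ bound the dimension and the regularity parameters. For $2\le r\le c\log P$, the worst-case number of queries needed in $r$ rounds is $(1/\alpha)^{P^{\Theta(1/r)}}$, up to a factor $P^2$. With a polynomial budget of sufficiently large degree, the optimal number of rounds is therefore $\Theta(\log P/\log\log P)$ for constant $\alpha$ and $\Theta(\log P)$ for $\alpha=1/P$. The lower bound is unconditional and allows both arbitrary queries and unrestricted truncated sampling. The matching algorithm only labels samples from its own models.

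## 1 INTRODUCTION

A generative model can be corrected by showing its outputs to a judge who marks the invalid ones (Hanneke et al., 2018). Let $S\subseteq X$ be the unknown set of invalid outputs, let $x_{1:n}$ be valid observations, and let $\{p_\theta:\theta\in\Theta\}$ be an exponential family. The problem is

$$\min_{\theta\in\Theta}\mathcal L(\theta)\quad\text{subject to}\quad p_\theta(S)\le\alpha,\qquad \mathcal L(\theta)=-\frac1n\sum_{i=1}^n\log p_\theta(x_i).\tag{1}$$

Anonymous (2026) solves this non-convex problem under regularity assumptions and the following capacity condition.

**Definition 1** (Powerfulness; Anonymous, 2026)**.** The family is *powerful* for $S$ and $x_{1:n}$ if, whenever $0<\alpha'<p_\theta(S)$, some $\theta'$ satisfies $p_{\theta'}(S)=\alpha'$ and $\mathcal L(\theta')-\mathcal L(\theta)\le\log(p_\theta(S)/\alpha')$.

Write $\theta^\star$ for a solution of (1) and $p^S_\theta$ for $p_\theta$ conditioned on $S$. Theorem 8 of that work uses polynomially many oracle calls to find $\widehat\theta$ with

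$$\mathcal L(\widehat\theta)\le\mathcal L(\theta^\star)+\varepsilon,\qquad p_{\widehat\theta}(S)\le(1+\varepsilon)\alpha,\qquad \mathrm{KL}(p^S_{\theta^\star}\|p^S_{\widehat\theta})\le\varepsilon.\tag{2}$$

**Why count rounds.** That algorithm runs stochastic gradient descent, and each step needs an invalid output of the current model. The judge is thus consulted polynomially many times in sequence. A team of annotators or a laboratory can label a large batch at once, but each new batch adds a delay. We ask how few batches suffice.

Powerfulness gives some reason to expect a constant. It forces the sufficient statistics of invalid outputs into a halfspace (Lemma 4), and a halfspace containing most of the invalid mass can be learned from one batch. The difficulty is that correcting the model moves mass to outputs that no batch has covered.

**Our result.** Constantly many rounds do not suffice with polynomially many queries, and logarithmically many do. Let $P$ bound the dimension and the regularity parameters. Assume that $\varepsilon$ is fixed, $\alpha\le1/100$, and $P$ exceeds a fixed power of $\log(1/\alpha)$. For $2\le r\le c\log P$, the worst-case number $Q_r$ of queries needed to achieve (2) in $r$ rounds satisfies

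$$(1/\alpha)^{P^{c/r}}\ \le\ Q_r\ \le\ P^2\,(1/\alpha)^{P^{C/r}}.\tag{3}$$

The lower bound also holds for $r=1$, where it is exponential in a power of $P$. Its instances satisfy the powerfulness, covariance and tail assumptions of Anonymous (2026), so polynomially many fully adaptive queries solve them. The upper bound reduces the number of rounds exponentially and retains all three guarantees in (2).

### 1.1 Technical approach

Both bounds are governed by $B=\log N/\log(1/\alpha)$, where $N$ is the query budget.

For the lower bound, we hide a path in a wide layered graph. Outputs are grouped by node, and the invalid outputs at a path node reveal the next node. A learner that knows the next node can try to tilt the current group toward its valid part. However, the same tilt activates the next group before the current one is sufficiently valid. Hence every good model puts most of its mass on the last node.

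The main constraint is that this instance must be powerful. We construct a halfspace containing all invalid outputs, whose normal gives the $t$-th path edge weight $\Theta(B)^t$. Controlling interference between edges then costs dimension $(B^r\log(1/\alpha))^{O(1)}$.

For the upper bound, each round proposes a model that is optimistic about uncovered outputs. We move toward the proposal and stop a fraction $1/B$ short of it. Log-convexity keeps the uncovered mass small, while the optimization gap shrinks by a factor $B$. A first phase finds a suitable likelihood level, and a second reaches the boundary of that sublevel.

### 1.2 Related work

Anonymous (2026) is the closest work. We use its ideas that powerfulness gives a common non-increasing direction, that a random linear objective pushes toward the boundary of a sublevel, and that first-order optimality bounds conditional KL. It does not study rounds. Hanneke et al. (2018) prove an exponential query lower bound for proper learning without a capacity assumption. For a loss bounded by $M$ and a fully valid comparator, their improper learner uses $O(M/\varepsilon)$ rounds. Our second phase, like that learner, accumulates constraints from invalid samples. Rittler & Chaudhuri (2024) reduce query counts under realizability or VC assumptions.

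Rounds have been studied in other feedback models. Kim et al. (2026) prove linear convergence of on-policy preference learning under realizability and coverage assumptions, and give a two-round method based on optimal design. Johnson et al. (2024) prove an $\Omega(\log\log d)$ batch lower bound for reinforcement learning with $d$ linear features. Black-box nonsmooth convex optimization can require polynomially many rounds (Nemirovski, 1994; Bubeck et al., 2019), so convexity alone does not explain our upper bound.

Hiding one pointer per round is a classical idea (Nisan & Wigderson, 1993). Our contribution to the lower bound is to realize it within a powerful exponential family. The algorithm also uses clipped importance weights (Ionides, 2008) and constraint sampling (Clarkson, 1995).

## 2 MODEL AND ORACLE ACCESS

Let $p_\theta\propto e^{\theta^\top T}$ with respect to a measure $\mu$, for $\theta$ in an open convex set $\Theta\subseteq\mathbb R^k$. Put $\bar T=T-n^{-1}\sum_iT(x_i)$ and define the *weight* of a set $E$ by

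$$Z_E(\theta)=\int_Ee^{\theta^\top\bar T}\,d\mu,\qquad Z=Z_X,\qquad Z^\star=Z(\theta^\star).$$

Then $p_\theta(E)=Z_E(\theta)/Z(\theta)$, and $\mathcal L=\log Z$ up to a constant. Hölder's inequality gives

$$Z_E(\eta\theta+(1-\eta)\theta')\le Z_E(\theta)^\eta Z_E(\theta')^{1-\eta}\qquad(0<\eta<1).\tag{4}$$

We write $\ell=1+\log(1/\alpha)$. Norms are Euclidean, and $C$ denotes an absolute constant unless stated otherwise.

**Definition 2** (Admissible instances)**.** An instance is *admissible* if:

- the family is powerful and $0<p_\theta(S)<1$;
- $\lambda I\preceq\mathrm{Cov}_{p_\theta}(T)\preceq LI$ on $\Theta$, with $\lambda>0$;
- $\mathcal L$ has a minimizer $\theta_0$, and $\{\mathcal L\le\mathcal L(\theta_0)+\ell+1\}$ is a compact subset of $\Theta$;
- on that sublevel, $\Pr_{p_\theta}(|w^\top(T-\mathbb E_{p_\theta}T)|>s)\le2e^{-s/K}$ for all unit $w$ and $s\ge0$.

Its *size* is $\max\{k,L,1/\lambda,K\}$, and its condition number is $\kappa=L/\lambda$.

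These are the structural assumptions of Anonymous (2026, Theorem 8).

**Definition 3** (Rounds and queries)**.** A *query* asks either for $\mathbf 1_S(x)$ at a chosen $x\in X$, or for an independent sample from $p_\theta^S$ at a chosen $\theta\in\Theta$. An *$r$-round algorithm with budget $N$* submits at most $r$ batches containing at most $N$ queries in total, and outputs $\widehat\theta\in\Theta$. Each batch may depend on internal randomness and on answers to earlier batches.

The algorithm knows the family and the data. Ordinary sampling and computation are free, and optimization subproblems are solved exactly. We impose no lower threshold on $p_\theta(S)$ for truncated sampling, which strengthens the lower bound.

## 3 WEIGHTS AND SINGLE-BATCH ESTIMATES

The first lemma restates arguments of Anonymous (2026, Proposition 9 and Lemmas 11 and 13) in terms of weights. Appendix A proves the results of this section.

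**Lemma 4** (Consequences of powerfulness)**.** *In an admissible instance, $\theta^\star$ exists and:*

1. *$Z^\star\le\max\{Z(\theta),Z_S(\theta)/\alpha\}\le Z(\theta)/\alpha$ for every $\theta$.*
2. *Some unit vector $u$ satisfies $u^\top\bar T\le0$ almost everywhere on $S$.*
3. *If $Z(\widehat\theta)\le Z^\star$ and $p_{\widehat\theta}(S)\le(1+\varepsilon)\alpha$, then (2) holds.*

**Lemma 5** (Uniform estimates)**.** *Let $0<\nu<1$ and $0<\delta<1/2$. Label at least $C\nu^{-2}(k+\log(1/\delta))$ independent samples from a fixed model. With probability at least $1-\delta$, every set $S\cap\{w^\top\bar T>s\}$ has empirical frequency within $\nu$ of its probability. On this event, for all $w$ and $M>0$, the empirical mean of $\mathbf 1_S\min\{e^{w^\top\bar T},M\}$ is within $M\nu$ of its expectation.*

For all upper bounds, we scale $\mu$ so that $Z(\theta_0)=1$. Thus $Z\ge1$ and $Z^\star\le1/\alpha$. Let $\psi_M(z)=e^z$ for $z\le\log M$ and $\psi_M(z)=M(1+z-\log M)$ otherwise. Given labeled samples $X_1,\dots,X_{n_1}$ from $p_c$, define the convex function

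$$\widehat Z(\theta)=\frac{Z(c)}{n_1}\sum_{i=1}^{n_1}\mathbf 1_S(X_i)\,\psi_M\big((\theta-c)^\top\bar T(X_i)\big).\tag{5}$$

**Lemma 6** (An optimistic estimate)**.** *Let $Z(c)\le1/\alpha\le M$, $0<\gamma<1$, $0<\delta<1/2$, and $n_1\ge CM^2\alpha^{-4}\gamma^{-2}(k+\log(1/\delta))$. Put $E_\theta=\{(\theta-c)^\top\bar T\le\log M\}$. With probability at least $1-\delta$,*

$$\widehat Z(\theta^\star)\le Z_S(\theta^\star)+\alpha\gamma,\qquad Z_{S\cap E_\theta}(\theta)\le\widehat Z(\theta)+\alpha\gamma\quad\text{for all }\theta.$$

For well-conditioned families on $\mathbb R^k$, one batch already covers every relevant model. In particular, the family $\mathcal N(\theta,I)$ cannot give our lower bound.

**Proposition 7** (One round)**.** *Let $0<\varepsilon\le1$. For admissible instances with $\Theta=\mathbb R^k$, one round of $k\,(2/(\alpha\varepsilon))^{C\sqrt\kappa}$ queries achieves (2) with probability at least $2/3$.*

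## 4 THE TRADEOFF BETWEEN ROUNDS AND QUERIES

**Theorem 8** (Lower bound)**.** *Let $0<\alpha\le1/100$, $r\ge1$, $B\ge2$, and $N=\alpha^{-B}$. There are an exponential family, one observation, and a distribution over invalid sets such that every resulting instance is admissible and has size at most $(B^r\ell)^{C}$. On this distribution, every $r$-round algorithm with budget $N$ has probability at most $1/4$ of achieving*

$$\mathcal L(\widehat\theta)\le\mathcal L(\theta^\star)+\log N\qquad\text{and}\qquad p_{\widehat\theta}(S)\le2\alpha.\tag{6}$$

**Theorem 9** (Upper bound)**.** *Let $0<\alpha<1$, $0<\varepsilon\le1$, $0<\delta<1/2$, and $B\ge2$. For an admissible instance, put*

$$m=\left\lceil\frac{\log(64\sqrt k\,\kappa\ell/\varepsilon)}{\log B}\right\rceil.$$

*There is a $2m$-round algorithm with budget $k\log^2(2/\delta)\,(2m/(\alpha\varepsilon))^{CB}$ that achieves (2) with probability at least $1-\delta$. It only queries the validity of ordinary samples, and it solves $O(m\log(2/\delta))$ convex programs.*

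Taking $B=2$ gives polynomially many queries in $O(\log(2k\kappa\ell/\varepsilon))$ rounds.

**Corollary 10** (Optimal number of rounds)**.** *Fix $0<\varepsilon\le1$. Let $Q_r$ be the least budget with which $r$ rounds achieve (2), with probability at least $2/3$, on all admissible instances of size at most $P$. There are $c,C>0$, depending only on $\varepsilon$, such that (3) holds whenever $\alpha\le1/100$, $P\ge\ell^C$, and $2\le r\le c\log P$.*

*For these $\alpha$ and $P$, and every sufficiently large constant $A$, the optimal number of rounds with budget $(P/\alpha)^A$ is*

$$\Theta\!\left(\frac{\log P}{\log\big(2+\log P/\log(1/\alpha)\big)}\right),$$

*where the implied constants depend on $A$ and $\varepsilon$.*

Appendix D derives the corollary from the two theorems.

### 4.1 A powerful family with a hidden path

An algorithm has at most $N$ nonempty batches, so we may assume $r\le N$. Note that $N\ge10^4$. Put

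$$D=r+1,\qquad q=\lceil10ND\rceil,\qquad b=6\log N.$$

**The graph.** Layers $-1$ and $0$ contain single nodes $\pi_{-1}$ and $\pi_0$. Each of layers $1,\dots,D$ contains $q$ nodes. Every node has an edge to every node of the next layer. Since $D\le2N$ and $q\le21N^2$, there are at most $N^6=e^b$ nodes and at most $e^b$ edges. The hidden path has independent uniform nodes $\pi_t$ in layers $t=1,\dots,D$.

**The scales.** With $\Phi$ the standard normal distribution function, define $v$ by $\Phi(-4\sqrt v)=10\alpha$. Since $10\alpha\le0.1$, we have $v\ge0.1$. The bounds $e^{-s^2-2}\le\Phi(-s)\le e^{-s^2/2}$ for $s\ge0$ then give $\ell/70\le v\le\log(1/\alpha)/8$. Hence $\rho=b/v$ lies in $[96,420B]$. Define, in order,

$$U=\sum_{t=0}^D\rho^t,\qquad \tau=\frac1{40U},\qquad\lambda=\frac{\tau^2}{25b},$$

$$R=\frac{4vb}\lambda+2\sqrt{vb},\qquad\iota=\frac\tau{b+v+R},\qquad d=\left\lceil\frac{6b}{\iota^2}\right\rceil.$$

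Assign unit vectors $g_i\in\mathbb R^d$ to the nodes so that $|g_i^\top g_j|\le\iota$ for $i\ne j$. Such vectors exist: for random vectors in $\{\pm d^{-1/2}\}^d$, each of at most $e^{2b}/2$ pairs fails with probability at most $2e^{-3b}$, by Hoeffding's inequality.

Let $k=d^2$. Edge $(i,j)$ has the unit vector $e_{ij}=g_i\otimes g_j\in\mathbb R^k$. Write $f_t=e_{\pi_{t-1}\pi_t}$ for the path edges. The vector $f_0$ does not depend on the hidden path.

**The family.** An output is $x=(i,j,z,\xi)$, where $(i,j)$ is an edge, $z\in\mathbb R^d$, and $\xi\in\mathbb R^k$. We call $j$ its *head*. On each edge, $\mu$ is $e^{-b}$ times the law $\mathcal N(0,vI_d)\times\mathcal N(0,\lambda I_k)$ of $(z,\xi)$, restricted without renormalization to $\|z\|\le R+\sqrt{vd}$. The statistic is

$$T(x)=b\,e_{ij}-v f_0+g_j\otimes z+\xi.\tag{7}$$

**The invalid set.** Call $x$ *typical* if $\|z\|\le R+\sqrt{vd}$, $|z^\top g_{j'}|\le R$ for every node $j'$, and $\xi^\top e_{i'j'}\le\tau$ for every edge $(i',j')$. The set $S_\pi$ consists of the typical outputs for which either

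- the head is not on the path; or
- the head is $\pi_t$ for some $0\le t<D$, and $z^\top g_{\pi_{t+1}}\le-v$.

The observation is $x_1=(\pi_{-1},\pi_0,0,-(b-v)f_0)$. It is valid for every path. Also $T(x_1)=0$, so $\bar T=T$.

Appendix B proves the following three properties.

**Lemma 11** (Admissibility)**.** *For every path, the instance is admissible and has size at most $(B^r\ell)^C$.*

**Lemma 12** (A good model identifies the last node)**.** *If $Z(\theta)\le e^b/2$ and $p_\theta(S_\pi)\le2\alpha$, then $p_\theta(\mathrm{head}=\pi_D)>1/2$.*

**Lemma 13** (One node per round)**.** *For every $r$-round algorithm with budget $N$, the event $p_{\widehat\theta}(\mathrm{head}=\pi_D)>1/2$ has probability at most $1/4$.*

*Proof of Theorem 8.* There are at most $e^b$ edges, so $Z(0)\le1$. Lemmas 11 and 4 give $Z^\star\le1/\alpha$. An output satisfying (6) therefore has $Z(\widehat\theta)\le N/\alpha\le e^b/2$. Lemmas 12 and 13 complete the proof. □

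### 4.2 Damped optimistic steps

Set

$$\eta=1/B,\quad\gamma=\varepsilon/32,\quad M=(\alpha\gamma)^{-B},\quad\nu=(\alpha\gamma/m)^B,\quad J=\lceil11\log(2/\delta)\rceil.$$

Let $n_1$ and $n_2$ be the sample sizes in Lemmas 6 and 5, respectively, with failure probability $\delta'=\delta/(2m(J+1))$.

**Algorithm 1** Finding the likelihood level

1. Set $c_0=\theta_0$.
2. For $t=0,\dots,m-1$:
   - Label $n_1$ samples from $p_{c_t}$ and form $\widehat Z$ by (5).
   - Minimize $\max\{Z,\widehat Z/\alpha-\gamma\}$ over $\{Z\le1/\alpha\}$. Let $y_t$ be a minimizer and $a_t$ the value. Declare failure if $a_t>1/\alpha$.
   - Set $c_{t+1}=\eta c_t+(1-\eta)y_t$.
3. Return $\bar c=c_m$ and $a=\max_ta_t$.

**Lemma 14** (The level)**.** *With probability at least $1-m\delta'$, Algorithm 1 returns $Z(\bar c)\le a\le Z^\star$ and $Z_S(\bar c)\le e^{7\gamma}\alpha a$.*

The hallucination rate $Z_S(\bar c)/Z(\bar c)$ may still be large, because $Z(\bar c)$ may be far below $a$. The second phase raises the total weight while barely increasing the invalid weight. Its constraints forbid increasing the weight of any invalid output beyond its value when it was sampled.

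**Algorithm 2** Reaching the boundary

1. Draw a uniform unit vector $w$. Set $c_0=\bar c$ and $\mathcal K_0=\{Z\le a\}$.
2. For $t=0,\dots,m-1$:
   - Label $n_2$ samples from $p_{c_t}$.
   - Obtain $\mathcal K_{t+1}$ from $\mathcal K_t$ by imposing $(\theta-c_t)^\top\bar T(x)\le0$ for each invalid sample $x$.
   - Let $y_t$ maximize $w^\top\theta$ on $\mathcal K_{t+1}$, and set $c_{t+1}=\eta c_t+(1-\eta)y_t$.
3. Return $c_m$.

**Lemma 15** (The boundary)**.** *Suppose $Z(\bar c)\le a\le1/\alpha$. Algorithm 2 always returns $Z(c_m)\le a$. With probability at least $1-m\delta'$, it returns $Z_S(c_m)\le Z_S(\bar c)+\gamma\alpha a$. With probability at least $3/32$, it returns $Z(c_m)\ge e^{-\varepsilon/8}a$.*

Both lemmas are proved in Appendix C.

### 4.3 Combining the two phases

*Proof of Theorem 9.* Run Algorithm 1, and then run $J$ independent copies of Algorithm 2 in parallel. Let $\widehat\theta$ be the output with the largest value of $Z$. This selection needs no feedback, so there are $2m$ rounds.

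Except with probability $m(J+1)\delta'+(29/32)^J\le\delta$, the conclusion of Lemma 14 holds, every copy satisfies the bound on $Z_S$, and some copy satisfies the lower bound on $Z$. Then $Z(\widehat\theta)\le Z^\star$ and

$$p_{\widehat\theta}(S)\le\frac{(e^{7\gamma}+\gamma)\alpha a}{e^{-\varepsilon/8}a}\le e^{3\varepsilon/8}\alpha\le(1+\varepsilon)\alpha.$$

Lemma 4 gives (2). The number of queries is $m(n_1+Jn_2)$, which is within the stated budget. □

**Scope.** The results count noiseless feedback and concern outputs within the family. We do not analyze the numerical cost of the convex programs. The hard family depends on $\alpha$, $r$ and $N$. Its partition function has at most $N^6$ explicit terms, which is polynomial when the budget is. We do not determine the constants in the exponent of (3), or the separate roles of dimension and conditioning when they are not polynomially related.

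## A PROOFS OF THE BASIC ESTIMATES

*Proof of Lemma 4.* The likelihood inequality in Definition 1 is equivalent to $Z_S(\theta')\le Z_S(\theta)$. Thus either $\theta$ is feasible, or there is a feasible $\theta'$ with $Z(\theta')=Z_S(\theta')/\alpha\le Z_S(\theta)/\alpha$. Applying this at $\theta_0$ gives a feasible point in the compact sublevel of Definition 2. Hence $\theta^\star$ exists, and part 1 follows.

For part 2, choose $\theta_j$ with $p_{\theta_j}(S)\to0$ and $Z_S(\theta_j)\le Z_S(\theta_0)$. Suppose a subsequence converges in $\mathbb R^k$. Along it, $Z$ is bounded because $\nabla^2\log Z\preceq LI$, and $\liminf Z_S>0$ by Fatou's lemma. This contradicts $p_{\theta_j}(S)\to0$. So $\|\theta_j\|\to\infty$, and we may assume $\theta_j/\|\theta_j\|\to u$. Wherever $u^\top\bar T>0$, we have $e^{\theta_j^\top\bar T}\to\infty$. Since $Z_S(\theta_j)$ is bounded, Fatou's lemma shows that this part of $S$ is null.

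For part 3, if $\theta_0$ is feasible then strong convexity gives $\widehat\theta=\theta^\star=\theta_0$. Otherwise $Z(\theta_0)<Z^\star$. Part 1 gives $Z_S\ge\alpha Z^\star$ on $\{Z<Z^\star\}$, and continuity along segments from $\theta_0$ extends this to $\{Z\le Z^\star\}$. Since $Z_S(\theta^\star)\le\alpha Z^\star$, the point $\theta^\star$ minimizes $Z_S$ on this convex set, with value $\alpha Z^\star$. First-order optimality now gives

$$\mathrm{KL}(p^S_{\theta^\star}\|p^S_{\widehat\theta})=\log\frac{Z_S(\widehat\theta)}{Z_S(\theta^\star)}-\nabla\log Z_S(\theta^\star)^\top(\widehat\theta-\theta^\star)\le\log(1+\varepsilon).\qquad\square$$

*Proof of Lemma 5.* For $n'$ independent samples and a class of VC dimension $V$, the largest frequency error is at most $C\sqrt{(V+\log(1/\delta))/n'}$ with probability $1-\delta$ (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality). Our class has $V\le k+1$. For the last claim, use $\min\{Y,M\}=\int_0^M\mathbf 1\{Y>s\}\,ds$. □

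*Proof of Lemma 6.* We have $e^z\mathbf 1\{z\le\log M\}\le\min\{e^z,M\}\le\psi_M(z)\le e^z$. The second claim follows from Lemma 5 with $\nu=\alpha^2\gamma/M$, after multiplying by $Z(c)\le1/\alpha$.

For the first claim, put $z=(\theta^\star-c)^\top\bar T$. Then $\mathbb E_{p_c}e^z=Z^\star/Z(c)\le M$. By Markov's inequality, for $s\ge0$,

$$\Pr(\psi_M(z)>M(1+s))=\Pr(z>\log M+s)\le e^{-s}.$$

Thus $\mathbf 1_S\psi_M(z)$ is sub-exponential with scale $O(M)$, and its mean is at most $Z_S(\theta^\star)/Z(c)$. By Bernstein's inequality, the empirical mean exceeds the mean by more than $\alpha^2\gamma$ with probability at most $2\exp(-n_1\alpha^4\gamma^2/(C'M^2))$, for an absolute $C'$. Multiply by $Z(c)$ and take a union bound over the two claims. □

*Proof of Proposition 7.* Let $Z(\theta)\le1/\alpha$ and $\Delta=\theta-\theta_0$. Strong convexity and smoothness on $\mathbb R^k$ give $\|\Delta\|^2\le2\ell/\lambda$ and $\|\nabla\log Z(\theta)\|^2\le2L\ell$. For $s=\kappa^{-1/2}$,

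$$\log Z(\theta+s\Delta)\le\ell+2s\sqrt\kappa\,\ell+s^2\kappa\ell=4\ell.$$

Hence $Y=e^{\Delta^\top\bar T}$ satisfies $\mathbb E_{p_{\theta_0}}Y^{1+s}\le e^{4\ell}$. Clipping $Y$ at $M=(4e^{4\ell}/(\alpha\varepsilon))^{\sqrt\kappa}$ changes $Z_S(\theta)=\mathbb E_{p_{\theta_0}}[\mathbf 1_SY]$ by at most $M^{-s}e^{4\ell}=\alpha\varepsilon/4$.

Lemma 5 with $\nu=\alpha\varepsilon/(4M)$ therefore gives a continuous estimate $\widetilde Z$ within $\alpha\varepsilon/2$ of $Z_S$ throughout $\{Z\le1/\alpha\}$. Minimize $Z$ on this set subject to $\widetilde Z\le\alpha Z+\alpha\varepsilon/2$. The point $\theta^\star$ qualifies, and every qualifying point has invalid mass at most $(1+\varepsilon)\alpha$ because $Z\ge1$. Apply Lemma 4. □

## B PROPERTIES OF THE HIDDEN PATH

*Proof of Lemma 11.* Take $\Theta=\mathbb R^k$. Under $p_\theta$, the vector $\xi\sim\mathcal N(\lambda\theta,\lambda I)$ is independent of $T-\xi$, whose norm is at most $M_0=b+v+R+\sqrt{vd}$. Hence

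$$\lambda I\preceq\mathrm{Cov}_{p_\theta}(T)\preceq(\lambda+M_0^2)I,$$

and the centered statistics have tail scale $O(M_0)$ for every $\theta$. Strong convexity supplies a minimizer and compact sublevels. Both $S_\pi$ and its complement have positive measure. Each of $k$, $M_0$ and $1/\lambda$ is at most a fixed power of $bU$. Since $b\le6B\ell$ and $U\le2(420B)^{r+1}$, the size bound follows.

To prove powerfulness, let $u=\sum_{t=0}^D\rho^tf_t$. For a typical output with edge $(i,j)$,

$$\begin{aligned}f_t^\top T&=b\,f_t^\top e_{ij}-v\,f_t^\top f_0+(g_j^\top g_{\pi_{t-1}})(z^\top g_{\pi_t})+f_t^\top\xi\\&\le b\,\mathbf 1\{j=\pi_t\}-v\,\mathbf 1\{t=0\}+\mathbf 1\{j=\pi_{t-1}\}\,z^\top g_{\pi_t}+2\tau.\end{aligned}$$

Here the inner products between distinct nodes contribute at most $\iota(b+v+R)=\tau$, and $\xi$ contributes at most $\tau$. Multiply by $\rho^t$ and sum. If $j$ is off the path, then $u^\top T\le-v+2\tau U\le-1/20$. If $j=\pi_t$ and the output is invalid, then

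$$u^\top T\le b\rho^t-v\rho^{t+1}-v+2\tau U\le-1/20,$$

because $v\rho=b$. Thus $Z_{S_\pi}(\theta+su)\le e^{-s/20}Z_{S_\pi}(\theta)$ for all $\theta$ and $s\ge0$.

Since $Z\ge Z(\theta_0)>0$, the invalid mass tends to zero along this ray. By continuity it takes every value in $(0,p_\theta(S_\pi))$, at a point whose invalid weight is at most $Z_{S_\pi}(\theta)$. This is powerfulness. □

*Proof of Lemma 12.* Define $\theta^{(j)}\in\mathbb R^d$ by $z^\top\theta^{(j)}=\theta^\top(g_j\otimes z)$, so that $\|\theta^{(j)}\|\le\|\theta\|$. We use the Gaussian bound $\Pr(\|G\|>\sqrt d+s)\le e^{-s^2/2}$ for $G\sim\mathcal N(0,I_d)$.

The ball restricting $z$ is symmetric and has $\mathcal N(0,vI_d)$-measure at least $1/2$. The integral of $e^{z^\top\theta^{(j)}}$ over it is therefore at least $1/2$. Keeping only one edge in $Z$ gives

$$\tfrac12e^b\ge Z(\theta)\ge\tfrac12\exp\left(-b+\tfrac\lambda2\|\theta\|^2+b\,\theta^\top e_{ij}-v\,\theta^\top f_0\right).$$

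For the edge with vector $f_0$, this gives $\theta^\top f_0\le2b/(b-v)\le3$ and $\lambda\|\theta\|^2/2\le2b+b\|\theta\|$. For any edge it then gives $\theta^\top e_{ij}\le2+3v/b$. Consequently,

$$\|\theta\|\le4b/\lambda,\qquad\theta^\top e_{ij}\le3\quad\text{for every edge}.\tag{8}$$

Fix an edge $(i,j)$ with $j\ne\pi_D$. Given this edge, $(z,\xi)$ has the law

$$\Gamma=\mathcal N(v\theta^{(j)},vI_d)\times\mathcal N(\lambda\theta,\lambda I_k)$$

conditioned on the ball. By (8), the mean of $z$ under $\Gamma$ has norm at most $R-2\sqrt{vb}$. So the ball condition fails with probability at most $e^{-2b}$, and each condition $|z^\top g_{j'}|\le R$ fails with probability at most $2e^{-2b}$.

Each $\xi^\top e_{i'j'}$ has variance $\lambda$ and mean at most $3\lambda$. Since $3\lambda+2\sqrt{\lambda b}\le5\sqrt{\lambda b}=\tau$, it exceeds $\tau$ with probability at most $e^{-2b}$. Altogether, the output is atypical with $\Gamma$-probability at most $4e^{-b}\le\alpha$.

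If $j$ is off the path, every typical output is invalid. If $j=\pi_t$ with $t<D$, then $z^\top g_{\pi_{t+1}}$ has variance $v$ and mean $v\,\theta^\top f_{t+1}\le3v$. It is at most $-v$ with probability at least $\Phi(-4\sqrt v)=10\alpha$.

In both cases the invalid outputs have $\Gamma$-probability at least $9\alpha$. They lie in the ball, so conditioning only increases this probability. Summing over edges,

$$2\alpha\ge p_\theta(S_\pi)\ge9\alpha\,p_\theta(\mathrm{head}\ne\pi_D).\qquad\square$$

*Proof of Lemma 13.* For $1\le s\le r$, let $S^{(s)}$ be $S_\pi$ together with all typical outputs whose head is in $\{\pi_s,\dots,\pi_D\}$. This set contains every typical output with head in layers $s,\dots,D$, and it depends only on $\pi_1,\dots,\pi_s$.

Define an *ideal run* by answering round $s$ according to $S^{(s)}$, with the same cap of $N$ queries. Its transcript after $s$ rounds depends only on $\pi_1,\dots,\pi_s$ and independent randomness. Its output is therefore independent of $\pi_D$. At most one head can have mass above $1/2$, so the event in the lemma has probability at most $1/q$ in the ideal run.

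Call a query in round $s$ a *hit* if the queried point, or the returned sample, has head in $\{\pi_s,\dots,\pi_D\}$. The real and ideal runs can be coupled to agree until the first hit. Point queries that are not hits have equal answers. A real truncated sample can be generated by drawing from $p_\theta^{S^{(s)}}$, keeping the draw if it lies in $S_\pi$, and otherwise drawing afresh from $p_\theta^{S_\pi}$. This has the correct law because $S_\pi\subseteq S^{(s)}$.

It remains to bound hits in the ideal run. Condition on $\pi_1,\dots,\pi_{s-1}$, the earlier transcript, and batch $s$. The nodes $\pi_s,\dots,\pi_D$ are still uniform, so a point query hits with probability at most $1/q$.

For a sampling query at $\theta$, put $W_j=p_\theta(\text{typical, head}=j)$. These numbers are fixed by the conditioning. For each $t\ge s$, the probability that the sample has head $\pi_t$ is

$$\mathbb E\,\frac{W_{\pi_t}}{p_\theta(S^{(s)})}\le\frac{\mathbb E\,W_{\pi_t}}{\sum_{j\in\text{layer }t}W_j}=\frac1q.$$

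Each query thus hits with conditional probability at most $D/q$, and the expected number of hits is at most $ND/q\le1/10$. In the real run, the event in the lemma has probability at most $1/10+1/q\le1/4$. □

## C ANALYSIS OF THE TWO PHASES

*Proof of Lemma 14.* Suppose $Z(c_t)\le Z^\star$, as holds for $t=0$. Then Lemma 6 applies. On its event, $\widehat Z(\theta^\star)/\alpha-\gamma\le Z^\star$, so $1\le Z(y_t)\le a_t\le Z^\star$. Convexity gives $Z(c_{t+1})\le Z^\star$. By induction and a union bound, all $m$ events hold with probability at least $1-m\delta'$. In that case $Z(c_t)\le a\le Z^\star$ for every $t$.

Fix $t$ and let $E=\{(y_t-c_t)^\top\bar T\le\log M\}$. Lemma 6 and $a\ge1$ give

$$Z_{S\cap E}(y_t)\le\alpha(a_t+\gamma)+\alpha\gamma\le(1+2\gamma)\alpha a.$$

Since $c_{t+1}=y_t-\eta(y_t-c_t)$, outside $E$ we have $e^{c_{t+1}^\top\bar T}\le M^{-\eta}e^{y_t^\top\bar T}$. Therefore $Z_{X\setminus E}(c_{t+1})\le\gamma\alpha a$. Applying (4) on $S\cap E$ gives

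$$Z_S(c_{t+1})\le Z_S(c_t)^\eta\big((1+2\gamma)\alpha a\big)^{1-\eta}+\gamma\alpha a.$$

For $\Delta_t=\max\{0,\log(Z_S(c_t)/(\alpha a))\}$, this implies $\Delta_{t+1}\le\eta\Delta_t+3\gamma$. Since $\Delta_0\le\ell$, $\eta\le1/2$ and $\eta^m\ell\le\gamma$, we conclude that $\Delta_m\le7\gamma$. □

*Proof of Lemma 15.* The point $c_t$ satisfies the new constraints with equality. By induction and convexity, both $c_t$ and $c_{t+1}$ lie in $\mathcal K_{t+1}$. In particular, $Z(c_m)\le a$.

**Invalid weight.** The set $F=S\cap\{(y_t-c_t)^\top\bar T>0\}$ contains no sample of batch $t$. On the event of Lemma 5, it follows that $p_{c_t}(F)\le\nu$. By (4),

$$Z_F(c_{t+1})\le(\nu a)^\eta a^{1-\eta}=\gamma\alpha a/m.$$

On $S\setminus F$, the integrand at $c_{t+1}$ is no larger than at $c_t$. Summing the increases over $m$ rounds proves the second claim.

**Distance to the boundary.** Let $G_t=\max_{\theta\in\mathcal K_t}w^\top(\theta-c_t)$. The sets are nested, so

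$$G_{t+1}=w^\top(y_t-c_{t+1})=\eta\,w^\top(y_t-c_t)\le\eta G_t.$$

Strong convexity places $\mathcal K_0$ within distance $R_0=\sqrt{2\ell/\lambda}$ of $\theta_0$. Hence $G_m\le2R_0\eta^m$, and $\|\nabla\log Z\|\le LR_0$ on $\mathcal K_0$.

Take $u$ from Lemma 4. Almost surely, every invalid sample has $u^\top\bar T\le0$, so all the linear constraints hold along the ray $c_m+su$, $s\ge0$. Since $\mathcal K_0$ is compact in the open set $\Theta$, the ray reaches a point with $Z=a$. This point lies in $\mathcal K_m$, so its parameter $s$ satisfies $s\,w^\top u\le G_m$.

We have $\mathbb E(w^\top u)^2=1/k$ and $\mathbb E(w^\top u)^4\le3/k^2$. The Paley–Zygmund inequality and symmetry give $w^\top u\ge1/(2\sqrt k)$ with probability at least $3/32$. On this event,

$$\log a-\log Z(c_m)\le LR_0s\le4\sqrt k\,LR_0^2\eta^m=8\sqrt k\,\kappa\ell\,\eta^m\le\varepsilon/8.\qquad\square$$

## D PROOF OF COROLLARY 10

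Constants in this section may depend on $\varepsilon$. Since $\ell>5$, the assumption $P\ge\ell^C$ lets us take $P$ sufficiently large.

**Lower bound.** Let $C_0$ be the constant in Theorem 8, and put $c=1/(2C_0)$ and $B=P^{c/r}$. We may assume $c\le1$. For $1\le r\le c\log P$ we have $B\ge2$, and $P\ge\ell^{2C_0}$ gives $(B^r\ell)^{C_0}\le P$. Since (2) implies (6), Theorem 8 gives $Q_r\ge\alpha^{-B}$.

**Upper bound.** We have $64\sqrt k\,\kappa\ell/\varepsilon\le P^4$. Apply Theorem 9 with $\delta=1/3$ and $B=P^{4/\lfloor r/2\rfloor}$, which lies in $[2,P^{12/r}]$. It uses $2m\le r$ rounds and at most $4P(2m/(\alpha\varepsilon))^{C_1B}$ queries, for a constant $C_1$. Since $m\le\log P$,

$$C_1B\log m\le C_1^2B^2+(\log\log P)^2\le C_1^2B^2+\tfrac12\log P.$$

The budget is thus at most $P^2\alpha^{-C_2B^2}$. Because $B\ge2$, we have $C_2B^2\le B^{C_3}\le P^{12C_3/r}$. This proves (3).

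**Polynomial budgets.** Put $\beta=2+\log P/\log(1/\alpha)$, so that $(P/\alpha)^A\le\alpha^{-A\beta}$. Suppose $r$ rounds suffice with this budget. Replacing $r$ by $\max\{r,2\}$ if necessary, (3) shows that either $r>c\log P$ or $P^{c/r}\le A\beta$. Both cases give $r=\Omega(\log P/\log\beta)$.

Conversely, take $r=\max\{2,\lceil C\log P/\log(A'\beta)\rceil\}$, with a constant $A'$ large enough that $r\le c\log P$. Then $r=O(\log P/\log\beta)$, and (3) gives

$$Q_r\le P^2\alpha^{-A'\beta}=P^{2+A'}\alpha^{-2A'}.$$

This is at most $(P/\alpha)^A$ whenever $A\ge2A'+2$. □
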